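# Subharmonic Entrainment at Vanishing Power for Two Classes of Oscillator Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase reduction predicts that the mean power needed to lock a band of natural frequencies to one target is of the order of the squared detuning. It also predicts that nothing is gained by letting the oscillators complete $M$ cycles per input cycle. We show that for two classes of unreduced systems the required power tends to zero as $M\to\infty$. For Stuart–Landau oscillators with nonzero shear and a complex input, a small fixed band on one side of the target is entrained at ratio $1{:}M$, from every initial state and at a fixed exponential rate, with power $O(M^{-1}\log^3M)$. This is optimal up to the logarithm. For a class of analytic bistable oscillators with a scalar input, time-scaled copies with any compact range of speeds are locally entrained to a sufficiently low frequency with vanishing power. The inputs contain rare strong pulses, are tuned with exponential precision, and take the state far from the limit cycle. For solutions confined to a compact subset of the basin, we prove that the phase-model optimum is asymptotically exact at small detuning.

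## 1. Introduction

A periodic signal can impose a common frequency on oscillators whose natural frequencies differ. The power needed to do so is a basic design constraint in electronics, chemistry and neural stimulation. Since the work of Adler [1], the standard answer has been that the locking range is proportional to the square root of the power. Optimization of the waveform by phase reduction determines the best constant in this law [2, 3], and in the analogous law for the rate of convergence [4].

Zlotnik and Li [5] solved these problems for subharmonic $N{:}M$ entrainment of averaged phase models. At ratio $1{:}M$ their optimal input is the harmonic one repeated $M$ times, so its power does not depend on $M$. On the basis of simulations, they proposed that their inputs are nearly optimal for the unreduced system as long as the state stays near the limit cycle. They left the analysis of the divergence from optimality as an open problem.

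Later work has taken amplitude into account. Takata, Kato and Nakao [6] widen the locking range by designing strong inputs that keep the state near the cycle. In the opposite direction, a timed pulse can send an oscillator close to its phase singularity [7]. Rajabi, Gibou and Moehlis [8] found that optimal controls for coupled oscillators can exploit such an amplitude collapse, together with the different rotation rate near the origin. We use this mechanism as well. To our knowledge, it has not been shown before that an interval of natural frequencies can be stably locked to one frequency with arbitrarily small power. No phase model permits this.

In this paper we first prove the proposal of [5] for the minimum-power problem with $N=1$ and small detuning (Theorem 1). We then show that without confinement the minimum power, taken over all $M$, can be zero. Theorem 2 establishes this for Stuart–Landau oscillators with shear and a complex input, on a small one-sided band, with global convergence. Theorem 3 establishes it for time-scaled bistable oscillators that have a stable focus and a saddle, with a scalar input, a low target frequency and local convergence. There the band may have any width.

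The main difficulty is to place a continuum of oscillators at prescribed, exponentially small distances from an unstable set. Cancelling parameter dependence order by order is a familiar idea in ensemble control [9]. Here the number of orders is proportional to $M$, so a fixed cost per order would leave a positive mean power. We obtain a sublinear cost by solving the equations in Banach algebras in which the parameter has small norm. The norm bounds are dual forms of Markov inequalities of Nevai and Totik [10] and Szegő [11]. The iterations follow Moser [12] and Graves [13].

Section 2 treats confined entrainment. Section 3 states the result for Stuart–Landau ensembles, which is proved in Sections 4 and 5. Section 6 treats bistable oscillators, and Section 7 discusses the limitations. The norm estimates are proved in Appendix A. The letters $C$ and $c$ denote positive constants that may change from line to line.

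## 2. Phase models and confined entrainment

Consider a smooth ensemble
$$\dot x=f(x,\omega)+g(x,\omega)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
For $\omega$ near a target $\Omega>0$, suppose that the free system has a smooth family of hyperbolic attracting cycles $\Gamma_\omega$ of frequency $\omega$. Let $\psi$ be the asymptotic phase. Let $Z$ be the phase response curve at $\omega=\Omega$, assumed nonconstant. The power of an input is $P=\limsup_{t\to\infty}t^{-1}\int_0^t|u|^2$.

Define $Q(\varphi)=\frac1{2\pi}\int_0^{2\pi}Z(\theta+\varphi)\cdot Z(\theta)\,d\theta$, and put $Q_0=Q(0)$ and $Q_*=Q(\varphi_*)=\min Q$. For a band $[\omega_1,\omega_2]$, let $\Delta\omega_i=\omega_i-\Omega$ and $\varepsilon=\max_i|\Delta\omega_i|$. The three cases of the minimum power in [5, §6], for $N=1$, combine into
$$P_{\rm red}=\max_{a,b\ge0}\big[2(a\Delta\omega_2-b\Delta\omega_1)-q(a,b)\big],\qquad q(a,b)=(a^2+b^2)Q_0-2abQ_*. \tag{2}$$
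Since $Q_*<Q_0$, the maximizers are $O(\varepsilon)$ and $P_{\rm red}\asymp\varepsilon^2$.

**Theorem 1: Confined entrainment.** *Let $K$ be a compact neighborhood of $\Gamma_\Omega$ in its basin. Let $P_K$ be the infimum of the power over all inputs under which every oscillator in the band has a solution that stays in $K$ and satisfies $\psi(t)/t\to\Omega$. Then $P_K=P_{\rm red}+O(\varepsilon^3)$ as $\varepsilon\to0$.*

**Proof:** Let $\phi^s$ be the free flow, and let $D$ be a smooth function comparable to $\operatorname{dist}(x,\Gamma_\omega)^2$ on compact sets. Choose $s_0$ with $D\circ\phi^{s_0}\le D/2$ on $K$. The function $W=\int_0^{s_0}D\circ\phi^s\,ds$ satisfies $\dot W\le-D/2+C\sqrt D\,|u|$ on $K$. Denoting long-time averages by bars, we obtain $\overline D\le CP$.

For the lower bound we may assume $P\le P_{\rm red}$. The phases of the two extreme oscillators obey
$$\dot\psi_i=\omega_i+Z(\psi_i)\cdot u+O\big((\varepsilon+\sqrt D)|u|\big).$$
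Let $(a,b)$ be a maximizer in (2), and put $F=bZ(\psi_1)-aZ(\psi_2)$. Then
$$2(a\Delta\omega_2-b\Delta\omega_1)=2\overline{F\cdot u}+O(\varepsilon^3)\le P+\overline{|F|^2}+O(\varepsilon^3).$$
Averaging along the diagonal of the torus gives
$$|F|^2=(a^2+b^2)Q_0-2abQ(\psi_1-\psi_2)+(\partial_1+\partial_2)G,\qquad \|G\|_{C^1}=O(\varepsilon^2).$$
Since $\dot\psi_i=\Omega+O(\varepsilon+|u|)$, the last term has time average $O(\varepsilon^3)$. Hence $\overline{|F|^2}\le q(a,b)+O(\varepsilon^3)$, and the lower bound follows.

For the upper bound, enlarge the band by $C_1\varepsilon^2$ at each end, and take a maximizer $(a,b)$ for the enlarged band. The input $u=bZ(\Omega t+\varphi_*)-aZ(\Omega t)$ has power $q(a,b)=P_{\rm red}+O(\varepsilon^3)$. Solutions that start on $\Gamma_\omega$ stay within $O(\varepsilon)$ of it. The averaging change of variables turns $\psi-\Omega t$ into a variable $\varphi$ with
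$$\dot\varphi=\omega-\Omega+\Lambda(\varphi)+O(\varepsilon^2),\qquad\Lambda(\varphi)=bQ(\varphi-\varphi_*)-aQ(\varphi).$$
For small $\varepsilon$ the error constant is independent of $C_1$. The optimality conditions give $\Lambda(0)\le-\Delta\omega_2-C_1\varepsilon^2$ and $\Lambda(\varphi_*)\ge-\Delta\omega_1+C_1\varepsilon^2$. If $C_1$ is large, then $\dot\varphi<0$ at $0$ and $\dot\varphi>0$ at $\varphi_*$, modulo $2\pi$. Therefore $\varphi$ is bounded. $\square$

## 3. Minimum power entrainment of Stuart–Landau ensembles

We now drop the confinement and consider
$$\dot z=i\omega z+(1+i\beta)(1-|z|^2)z+u(t),\qquad z,u\in\mathbb C, \tag{3}$$
with shear $\beta\ne0$. These oscillators share one phase response curve and differ only in the natural frequency $\omega$, as in the ensembles of [5]. For them (2) is Adler's law $P_{\rm red}=\varepsilon^2/(1+\beta^2)$. The coordinates
$$\Psi=\arg z-\beta\log|z|,\qquad\rho=\tfrac12\big(1-|z|^{-2}\big) \tag{4}$$
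satisfy $\dot\Psi=\omega$ and $\dot\rho=-2\rho$ when $u=0$. In particular, $\Psi$ is the asymptotic phase.

We say that a $T$-periodic input entrains (3) *globally at ratio $1{:}M$* if every solution converges to one $T$-periodic solution, which never vanishes and along which $\Psi$ increases by $2\pi M$ per period.

**Theorem 2: Global entrainment at vanishing power.** *Let $\beta\ne0$ and $0<\alpha\le1/100$. There are $\Delta,c,C>0$ such that the following holds for every $\Omega>0$ and all sufficiently large $M$, with $T=2\pi M/\Omega$.*

*(a) There is a bounded $T$-periodic input with*
$$\int_0^T|u|^2\,dt\le C\log^3T$$
*that entrains (3) globally at ratio $1{:}M$ for every $\omega$ with $|\omega-(\Omega-\alpha\beta)|\le\Delta$. For each such $\omega$, the time-$T$ map is a contraction of $\mathbb C$ with factor $e^{-4\alpha T}$.*

*(b) Every $T$-periodic input that entrains this band globally at ratio $1{:}M$ has $\int_0^T|u|^2\,dt\ge c$.*

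The minimum power is therefore $M^{-1+o(1)}$, while the detuning, the width of the band and the guaranteed convergence rate all stay fixed.

**Proof of (b):** Let $E$ be the energy per period, take $T\ge1$, and start on the unit circle. While $|\rho|\le1/4$ we have $\dot\rho=-2\rho+O(|u|)$, so $|\rho|\le C\sqrt E$. If $E$ is below a fixed constant, the solution never leaves this annulus. Then $|\dot\Psi-\omega|\le C|u|$, which gives $|\Omega-\omega|\le C\sqrt{E/T}$ throughout the band. This is impossible for large $T$. $\square$

The idea for (a) is that the state rotates at rate $\omega+\beta$ near the origin. An oscillator with $\omega=\Omega-\alpha\beta+\delta$ has mean frequency $\Omega$ if it spends the fraction $\alpha-\delta/\beta$ of its time there. To achieve this over a time $S$, a pulse must place it at distance about $e^{-(\alpha-\delta/\beta)S}$ from the origin. The escape from the origin amplifies errors exponentially. We neutralize this by making the image of the cycle tangent to an isochron, that is, a level curve of $\Psi$, for every $\delta$ at once.

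## 4. Pulses with exponentially small detuning error

In this section and the next, the natural frequency is called $\delta$. A rotation at the end of the proof restores $\omega$. We identify the state space with $\mathbb R^2$, and holomorphy refers to the complexification of the real coordinates.

### 4.1. The image of the limit cycle

A *block* is an input with $u(t)=v(-t)$ for $t\le0$ and $u=-1/d$ on $(0,d]$. It consists of a small correction $v$ followed by a short pulse. Write
$$|v|_h=\int_0^\infty|v(s)|e^{hs}\,ds.$$
The variable $y=e^{-i\delta t}z$ obeys (3) with $\omega=0$ and input $U=e^{-i\delta t}u$. Near $y=1$, the coordinates $\xi=(\Psi,\rho)$ satisfy
$$\dot\xi=(0,-2\rho)+B(\xi)U.$$
Here $B$ is analytic, and the second component of $B(0)U$ is $\operatorname{Re}U$. The solution that comes from the cycle at $t=-\infty$ and has phase $\psi$ at $t=0$ satisfies
$$\xi(t)=(\psi,0)+\int_{-\infty}^0\mathcal K(t,s)B(\xi(s))U(s)\,ds,\qquad\mathcal K(t,s)=\operatorname{diag}\big(-\mathbf 1_{s>t},\ e^{-2(t-s)}\mathbf 1_{s<t}\big). \tag{5}$$
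Suppose that $|v|_1+d\le\eta$, where $\eta$ is a small constant depending on $\beta$. For small $\psi$ and complex $|\delta|\le1$, the right side of (5) is a contraction. It gives $\rho(0)=g(\psi)=O(\eta)$, holomorphically in $(\psi,v,\delta)$.

Let $\Pi(y;d,d\delta)$ be the value of $\xi$ at $t=0$ that the pulse carries to $y$. Rescaling time by $d$ shows that $\Pi$ is analytic near zero in its three arguments, and that $\Pi(y;0,0)=\xi(1+y)$. Near the origin, the image of the cycle after the block is therefore the curve
$$\mathcal G(y):=\Pi_2(y)-g(\Pi_1(y))=0.$$
On a fixed complex ball $\mathcal G(y)=\rho(1+y)+O(\eta)$, and $\rho(1+y)=\operatorname{Re}y+O(|y|^2)$. The number
$$r=-\mathcal G(0)=O(\eta)$$
measures the distance by which the curve misses the origin.

The isochron through $y$ has direction $(1+i\beta)y$. For $r\neq0$, the curve is thus tangent to an isochron at $\zeta=rw$ if
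$$\int_0^1D\mathcal G(srw)[w]\,ds=1,\qquad D\mathcal G(rw)[(1+i\beta)w]=0. \tag{6}$$
This system is an $O(\eta)$ perturbation of $\operatorname{Re}w=1$, $\operatorname{Re}\big((1+i\beta)w\big)=0$. Since $\beta\ne0$, it has a locally unique solution $w=1+i/\beta+O(\eta)$, including when $r=0$. Let $\theta=O(\eta)$ be the phase at $t=-\infty$ of the solution that ends at $\zeta$.

The quantities $r$, $w$ and $\theta$ are holomorphic in $(v,\delta)$, with bounds independent of $d$. On the right half-plane we use the principal branch of $\Psi$.

### 4.2. Prescribing the point of tangency

**Proposition 1.** *There are $S_*,\Delta_0,C>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $S\ge S_*$ and $m=\lfloor\alpha\beta S/2\pi\rfloor$. Let $\theta^+$ be holomorphic on $|\delta|<1$, real on the real axis, and bounded by $1$. Then there is a block of energy at most $C\log^2S$, with $|v|_1+d\le\eta$ and $v$ bounded and supported in $[0,S/4]$, such that for real $|\delta|\le\Delta_0$*
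$$r>0,\qquad|\zeta|\ge e^{-2\alpha S},\qquad\big|\Psi(\zeta)+\delta S-\theta^+(\delta)-2\pi m\big|\le e^{-S/5}. \tag{7}$$

**Proof:** Put $k=\lceil\kappa S\rceil$, where $\kappa\in(0,1)$ is chosen in Step 4. On power series in $\delta$ modulo $\delta^k$, define for $h\ge1$
$$\|F\|_h=\inf\Big\{\sum_j|a_j|e^{h|t_j|}\ :\ F\equiv\sum_ja_je^{i\delta t_j}\ \bmod\delta^k\Big\}, \tag{8}$$
where the sums are finite and the $t_j$ are real. These norms are submultiplicative and increase with $h$. Lemma 1 gives $\|\delta\|_h\le Ch\log k$.

Let $N=\lceil\log_2S\rceil$, $h_0=2N+4$ and $d=\eta_1/\log^2S$, where $\eta_1\ll\eta$ is a constant. Then
$$d\,(h+\|\delta\|_h)\le C\eta_1\qquad(1\le h\le h_0). \tag{9}$$
Let $V_h$ be the space of functions $v$ that are constant on each cell $[jd,(j+1)d)$ and have $|v|_h<\infty$. Such functions satisfy $\int|v|^2\le|v|_0^2/d$. The energy bound therefore holds for every small $v$ of this kind.

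*Step 1: Solving (5) in the algebra.* The two components of $U(-s)$ have norm at most $|v(s)|e^{hs}$. By (9), $\Pi(0;d,d\delta)$ has norm $O(\eta_1)$. Analytic functions act on small elements of a Banach algebra through their power series, with bounds that do not depend on the algebra.

Hence (5), with $\psi=\Pi_1(0;d,d\delta)$, is also a contraction in the norm $\sup_t\|\xi(t)\|_h$. Its iterates are the Taylor expansions of the iterates in Section 4.1. It follows that $v\mapsto r(v)\bmod\delta^k$ is holomorphic and bounded, from a ball of fixed radius in $V_h$ to the norm $\|\cdot\|_h$. On a smaller ball its second derivative is bounded. Moreover,
$$\|r(0)\|_h\le C\eta_1,\qquad\sup_t\|\xi(t)\|_h\le C(\eta_1+|v|_h).$$
All constants are independent of $h$ and $S$.

*Step 2: The derivative is surjective, with a loss of two in the weight.* Define
$$Lv=\operatorname{Re}\int_0^\infty v(s)e^{(-2+i\delta)s}\,ds.$$
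We claim that for $3\le h\le h_0$ and small $|v|_h$,
$$\|Dr(v)\tilde v-L\tilde v\|_h\le C(\eta_1+|v|_h)\,|\tilde v|_{h-2}. \tag{10}$$
Take $\tilde v\in V_h$, and let $\tilde U$ and $\tilde\xi$ be the corresponding variations. Both entries of the kernel satisfy $e^{2t}|\mathcal K(t,s)|\le e^{2s}$. Differentiating (5) therefore shows that $Y=\sup_te^{2t}\|\tilde\xi(t)\|_h$ obeys
$$Y\le C|v|_hY+C|\tilde v|_{h-2},$$
so $Y\le C|\tilde v|_{h-2}$. With $B_2$ the second row of $B$, we have
$$Dr(v)\tilde v-L\tilde v=\int_{-\infty}^0e^{2s}\Big(DB_2(\xi)[\tilde\xi]\,U+\big(B_2(\xi)-B_2(0)\big)\tilde U\Big)\,ds.$$
This gives (10), which extends to $\tilde v\in V_{h-2}$ by density.

A real $F$ can be written as $\operatorname{Re}\sum a_je^{i\delta t_j}$ with $t_j\ge0$ and $\sum|a_j|e^{ht_j}\le2\|F\|_h$. Build $\tilde v$ by adding $a_je^{2t_j}/d$ on the cell containing $t_j$, for each $j$. By (9),
$$|\tilde v|_{h-2}\le3\|F\|_h,\qquad\|L\tilde v-F\|_h\le2\big(e^{d(2+\|\delta\|_h)}-1\big)\|F\|_h\le C\eta_1\|F\|_h.$$
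With (10), this gives $\|Dr(v)\tilde v-F\|_h\le\frac12\|F\|_h$. Repeating the construction on the remainder and summing, we solve
$$Dr(v)\tilde v\equiv F,\qquad|\tilde v|_{h-2}\le6\|F\|_h. \tag{11}$$

*Step 3: Newton's method.* Let $h_n=h_0-2n$, $v_0=0$ and $\epsilon_n=\|r(v_n)\|_{h_n}$. Define $v_{n+1}-v_n$ by (11), with $v=v_n$, $h=h_n$ and $F=-r(v_n)$. By Step 1, $\epsilon_{n+1}\le C\epsilon_n^2$ and $\epsilon_0\le C\eta_1$. If $\eta_1$ is small, induction gives $|v_n|_{h_n}\le C\eta_1$ and $\epsilon_n\le e^{-2^n}$ for $n\le N$. Thus $v^\circ=v_N$ satisfies
$$|v^\circ|_4\le C\eta_1,\qquad\|r(v^\circ)\|_4\le e^{-S}.$$

*Step 4: The prescribed distance.* For $r>0$ we have $\Psi(\zeta)=\Psi(w)-\beta\log r$. We therefore want $r$ to equal
$$E(v)=\exp\Big(\big(\Psi(w)+\delta S-\theta^+-2\pi m\big)/\beta\Big).$$
Let $\delta_0=\min(1/2,\alpha|\beta|/2)$. For $|\delta|\le\delta_0$, the function $E$ is holomorphic in $(v,\delta)$, and
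$$ce^{-3\alpha S/2}\le|E|\le Ce^{-\alpha S/2}. \tag{12}$$

Use now the coefficient norm $\|F\|=\max_{n<k}|F_n|\delta_0^n$. It is bounded by the supremum on $|\delta|\le\delta_0$. By Lemma 1, $\|F\|\le\|F\|_4\le C^k\|F\|$. Applying (11) with $h=4$ to each monomial gives a linear right inverse $J$ of $Dr(v^\circ)$, with values in $V_2$ and norm at most $A^k$. Here $A$ depends only on $\alpha$ and $\beta$. Choose $\kappa$ so that $A^k\le e^{\alpha S/10}$ for large $S$.

Consider the map
$$F\longmapsto F-r(v^\circ+JF)+E(v^\circ+JF)$$
on the real ball $\|F\|\le e^{-\alpha S/3}$. Its value at zero is $O(e^{-\alpha S/2})$, and its Lipschitz constant is $O(A^{2k}e^{-\alpha S/3})=o(1)$. It therefore has a fixed point $F$.

For $v=v^\circ+JF$, the function $r-E$ vanishes to order $k$ at $\delta=0$ and is bounded on $|\delta|\le\delta_0$. Take $\Delta_0=\delta_0e^{-1/\kappa}$. The Schwarz lemma gives $|r-E|\le Ce^{-S}$ for $|\delta|\le\Delta_0$.

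Finally, cut $v$ off at $s=S/4$. This changes $v$ by at most $e^{-S/4}|v|_2$ in the norm $|\cdot|_1$, so afterwards $|r-E|\le Ce^{-S/4}$. For real $\delta$ we have $E>0$. By (12) and $\alpha\le1/100$, it follows that $r/E=1+o(e^{-S/5})$. This proves (7). $\square$

## 5. Global entrainment of the ensemble

A single block controls only an exponentially short arc of initial phases. To prove Theorem 2(a), we apply a fixed reset followed by blocks of increasing length. Each block delivers the state to the arc that the next one requires.

**The blocks.** Let
$$S_j=(3/2)^jS_0,\qquad t_{j+1}=t_j+S_j,\qquad s_j=t_j-S_j/4,$$
where $t_0$ is a constant fixed below. For every large $T$ we can choose $n$ and $S_0\in[S_*,2S_*]$ so that $t_{n+1}=T$.

Set $\theta_{n+1}=0$. For $j=n,n-1,\dots,0$, apply Proposition 1 with $S=S_j$ and $\theta^+=\theta_{j+1}$. This yields a block with data $\theta_j$, $\zeta_j$ and $m_j$. The recursion is legitimate because $|\theta_j|\le C\eta\le1$ on $|\delta|<1$. Translate block $j$ so that its pulse starts at $t_j$. The blocks have disjoint supports, and their total energy is $O(\log^3T)$.

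**Passage from one block to the next.** Fix a real $\delta$ with $|\delta|\le\Delta_0$. Describe the state at time $s_j$ by the coordinates (4) of $y_j=e^{-i\delta(t-t_j)}z$. Put $\varepsilon_j=e^{-10\alpha S_j}$ and
$$\mathcal P_j=\big\{(\psi,\rho)\in\mathbb C^2:\ |\psi-\theta_j(\delta)|\le\varepsilon_j,\ |\rho|\le\varepsilon_j^2\big\}.$$
We claim that, if $S_*$ is large, the evolution from $s_j$ to $s_{j+1}$ maps $\mathcal P_j$ holomorphically into $\mathcal P_{j+1}+(2\pi m_j,0)$.

Let $Y(\psi,\rho)$ be the value of $y_j$ at the end of the pulse. Since the correction has small integral, $Y$ is holomorphic and bounded on a fixed neighborhood of zero, uniformly in $j$. On $\mathcal P_j$,
$$Y=\zeta_j+(\psi-\theta_j)\,\partial_\psi Y(\theta_j,0)+O(\varepsilon_j^2).$$
By (6), $D\Psi(\zeta_j)$ annihilates $\partial_\psi Y(\theta_j,0)$. On a complex ball of radius $c|\zeta_j|\gg\varepsilon_j$ about $\zeta_j$, we have $|D\Psi|\le C|\zeta_j|^{-1}$ and $|D^2\Psi|+|\rho|\le C|\zeta_j|^{-2}$. Consequently,
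$$\Psi(Y)=\Psi(\zeta_j)+O(e^{-16\alpha S_j}),\qquad\rho(Y)=O(e^{4\alpha S_j}).$$

Free motion follows for a time at least $5S_j/8-1$. It preserves $\Psi(y_j)$ and reduces $|\rho|$ below $e^{-S_j}\le\varepsilon_{j+1}^2$. Passing from $y_j$ to $y_{j+1}$ adds $\delta S_j$ to the phase. By (7), the new phase differs from $\theta_{j+1}+2\pi m_j$ by at most
$$Ce^{-16\alpha S_j}+e^{-S_j/5}\le e^{-15\alpha S_j}=\varepsilon_{j+1}.$$
This proves the claim, and we now fix $S_*$.

**The reset.** Let $u=0$ on $[0,1]$. Every solution then has $|z(1)|\le2$. This map is globally Lipschitz, as one sees from the formula
$$z(1)=e^{1+i(\delta+\beta)}z(0)\big(1+(e^2-1)|z(0)|^2\big)^{-(1+i\beta)/2}.$$
Next apply a real pulse of area $A\in[A_0,A_0e^{2\pi/|\beta|}]$, chosen so that $-\beta\log A=\theta_0(0)+2\pi m_*$ with $m_*$ an integer. If the pulse is short enough, depending on $A_0$, it leaves every state in the disc $|z-A|\le3$. On this disc $\Psi=-\beta\log A+O(1/A)$ and $|\rho|\le1/2$. Let $u=0$ from then until $s_0$.

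Choose $A_0$ large, then $t_0$ large, and then $\Delta\le\Delta_0/2$ small. For $|\delta|\le2\Delta$, every state at time $s_0$ now lies, up to the shift $2\pi m_*$, in the polydisc concentric with $\mathcal P_0$ and of half its radii. These choices do not depend on $T$, because $\varepsilon_0\ge e^{-20\alpha S_*}$ and $|\theta_0(\delta)-\theta_0(0)|\le2|\delta|$. The reset has bounded energy and a bounded Lipschitz constant.

**Contraction.** The input vanishes after the last pulse, and $y_{n+1}(T)=z(T)$. Hence the evolution from $s_0$ to $T$ maps $\mathcal P_0$ holomorphically to within $C\varepsilon_{n+1}$ of $z=1$. Since $S_n\ge(T-t_0)/3$, we have $\varepsilon_{n+1}\le Ce^{-5\alpha T}$. By Cauchy's estimate, the time-$T$ map of $\mathbb C$ has Lipschitz constant at most $Ce^{-5\alpha T}\le e^{-4\alpha T}$. Its fixed point gives a globally attracting periodic solution.

**The number of cycles.** The periodic solution starts close to $1$. It stays in the right half-plane until the reset pulse ends, provided $\Delta$ and the duration of that pulse are small.

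During correction $j$, the variable $y_j$ stays close to $1$. During pulse $j$, its real part decreases, and it ends at $\zeta_j+O(\varepsilon_j)$, whose real part is positive. Thus $y_j$ stays in the right half-plane throughout the block. Free motion cannot reach the origin.

The solution therefore never vanishes, and the principal branches used above are the continuous ones. Its phase gains exactly $2\pi W$ per period, where $W=m_*+\sum_jm_j$. This integer does not depend on $\delta$, and $2\pi W=\alpha\beta T+O(\log T)$.

Multiply $z$ and $u$ by $e^{2\pi i(M-W)t/T}$. The period, the energy and the time-$T$ map are unchanged, and the number of cycles becomes $M$. The natural frequency becomes $\omega=\delta+\Omega-\alpha\beta+o(1)$. For large $M$, the range $|\delta|\le2\Delta$ covers the band in Theorem 2. $\square$

## 6. Arbitrarily wide locking ranges for bistable oscillators

Theorem 2 uses rotational symmetry and two real inputs. Neither is needed for a class of oscillators with a stable rest state. Consider the time-scaled ensemble
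$$\dot x=pf(x)+bu,\qquad p\in I=[p_1,p_2]\subset(0,\infty), \tag{13}$$
on $\mathbb R^n$ or on a cylinder. Here $f$ is real analytic with flow $\phi^s$, the vector $b$ is constant, and $u$ is scalar. These oscillators again share one phase response curve. We make four assumptions.

**(A1)** The field $f$ has a hyperbolic attracting cycle $\Gamma$ of frequency $\omega$. It also has an equilibrium $e$ with simple, nonresonant eigenvalues $-\lambda_1,\dots,-\lambda_n$, where $\operatorname{Re}\lambda_j>0$. Moreover $\lambda_2=\bar\lambda_1$, $\varphi:=\arg\lambda_1>0$, and $|\arg\lambda_j|<\varphi$ for $j\ge3$.

**(A2)** There is a hyperbolic saddle equilibrium with exactly one unstable eigenvalue $\mu$. One branch of its unstable manifold tends to $\Gamma$, and its stable manifold contains a point $x_1=e+k_1b$. Let $H$ be an analytic defining function of the local sheet of that manifold at $x_1$, and write
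$$\chi(s)=DH(x_1)e^{sDf(e)}b=\sum_jc_je^{-\lambda_js}.$$
We require $c_1\ne0$.

**(A3)** For some $x_0\in\Gamma$ and $k_0\in\mathbb R$, the point $x_0+k_0b$ lies in the basin of $e$.

**(A4)** Cycles are counted by a continuous angle that turns once along $\Gamma$. It is defined on a neighborhood of $\Gamma$, the two equilibria, the segments $[x_0,x_0+k_0b]$ and $[e,x_1]$, the forward orbits of $x_0+k_0b$ and $x_1$, and the branch in (A2).

In the plane, nonresonance and $c_1\neq0$ are automatic. An example is the pendulum, or Josephson junction, $\ddot\vartheta+a\dot\vartheta+\sin\vartheta=J+u$ with $0<J<1$ and small $a>0$. Its phase portrait contains a stable focus, a running cycle, and a saddle whose forward branch tends to that cycle [14]. The vertical line through the focus crosses both the cycle and the stable separatrix, and $\vartheta$ counts the cycles.

**Theorem 3: Wide locking ranges.** *Assume (A1)–(A4), and let $I$ be any compact interval in $(0,\infty)$. There are $\Omega_0>0$ and a neighborhood $K$ of $x_0$ such that the following holds for every $\Omega\in(0,\Omega_0]$, every $\nu>0$ and all sufficiently large $M$. Some input of period $T=2\pi M/\Omega$ and power at most $M^{-2\varphi/\pi+\nu}$ gives each oscillator (13) a $T$-periodic solution with exactly $M$ cycles per period. This solution attracts exponentially all solutions with $x(0)\in K$.*

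**Proof:** *Step 1: Delay at the saddle.* Near the saddle, take analytic coordinates $(\xi,y)$ in which the stable and unstable manifolds are $y=0$ and $\xi=0$, and in which the branch in (A2) has $y>0$. Along the flow of $f$,
$$\dot y=y\big(\mu+O(|\xi|+|y|)\big).$$
We may take $H=y\circ\phi^{s_1}$ for a large fixed $s_1$.

Let $x\to x_1$ with $H(x)>0$, and let $t_1$ be the time in which $y$ grows from $H(x)$ to a small fixed level $y_1$. Then $\log(y_1/H(x))-\mu t_1$ is the integral of the $O(|\xi|+|y|)$ term. The integrand is bounded by $C(e^{-ct}+e^{-c(t_1-t)})$, and it converges at each fixed distance from either endpoint. The integral therefore tends to a constant.

After this passage, the flow is uniformly Lipschitz because $\Gamma$ is hyperbolic. Thus the branch has a time parametrization $X(s)$ such that
$$\phi^{\,s+\mu^{-1}\log(1/H(x))}(x)-X(s)\to0\qquad\text{uniformly for }s\ge0. \tag{14}$$

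*Step 2: The launch from rest.* Let $\tau$ be large and $\mathcal C=\{w:|\arg w|\le\varphi\}\cup\{0\}$. For continuous $F:I\to\mathbb C$, define
$$\|F\|_\tau=\inf\Big\{\sum_j|a_j|+e^\tau\sup_I\Big|F(p)-\sum_ja_je^{-w_jp}\Big|\ :\ w_j\in\mathcal C\Big\}, \tag{15}$$
where the sums are finite. Since $|e^{-wp}|\le1$ and $\mathcal C$ is closed under addition, this is a Banach algebra norm. Put $\gamma=1-2\varphi/\pi$ and $d=\tau^{-\gamma-8\epsilon}$, with $\epsilon>0$ small and fixed. Lemma 2(a) gives $\|dp\|_\tau\le C\tau^{-8\epsilon}$.

Start at $e$, apply $u(t)=v(-t)$ for $t\le0$, and then apply $u=k_1/d$ on $(0,d]$. Here $v$ is a real step function as in Lemma 2(c). Let $\mathcal H(v)$ be the final value of $H$, as a function of $p$.

By Poincaré's linearization theorem [15], (A1) provides holomorphic coordinates near $e$ in which
$$\dot z=-p\operatorname{diag}(\lambda_j)z+B(z)u.$$
Since $\|e^{-\lambda_jpt}\|_\tau\le1$ for $t\ge0$, the variation-of-constants equation is a contraction in the algebra when $\int|v|$ is small. The pulse depends analytically on the state and on $dp$. Define
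$$Lv(p)=\int_0^\infty v(t)\chi(pt)\,dt.$$
Expanding in power series gives $\|\mathcal H(0)\|_\tau\le C\tau^{-8\epsilon}$. It also shows that $\mathcal H-L$ has Lipschitz constant $O(\tau^{-4\epsilon})$, from $L^1$ to the algebra, on the ball $\int|v|\le\tau^{-4\epsilon}$.

Let $\zeta$ be real with $\|\zeta\|_\tau\le1/\tau$. Put $v_0=0$ and $R_0=\zeta-\mathcal H(0)$. Given $R_j$, write $R_j=L\tilde v_j+E_j$ by Lemma 2(c), and set
$$v_{j+1}=v_j+\tilde v_j,\qquad R_{j+1}=L\tilde v_j-\mathcal H(v_{j+1})+\mathcal H(v_j).$$
Then $\|R_{j+1}\|_\tau\le C\tau^{-\epsilon}\|R_j\|_\tau$ and $\int|v_j|\le C\tau^{-5\epsilon}$, so the iteration stays in the ball. At every step $\zeta=\mathcal H(v_j)+R_j+\sum_{i<j}E_i$. The limit $v$ therefore satisfies
$$\sup_I|\mathcal H(v)-\zeta|\le C\tau^{-5\epsilon}e^{-\tau}. \tag{16}$$
This launch has energy $O(1/d)$, and its final state tends to $x_1$ uniformly on $I$.

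*Step 3: The periodic input.* Choose $s_*$ such that $X(s_*+2\pi m/\omega)\to x_0$ as $m\to\infty$. Consider the loop that runs along the segments and orbits in (A4) from $x_0$ to $e$, to $x_1$, to the saddle, and then to $X(s_*+2\pi m/\omega)$. Close it by a short segment. For large $m$ it has $m+m_0$ cycles, with $m_0$ constant. Put $s_M=s_*+2\pi(M-m_0)/\omega$.

Let $\tau=\kappa T$ with $\kappa$ a small constant, and set
$$T_2=\frac{\tau}{\mu p_2},\qquad\zeta(p)=e^{\mu(s_M-pT_2)}.$$
Then $\zeta\ge e^{-\tau}$. Since $s_M=\Omega T/\omega+O(1)$, Lemma 2(b) gives $\|\zeta\|_\tau\le1/\tau$ for large $M$, provided that $\Omega\le\Omega_0:=c_0\kappa\omega/(2\mu)$.

One period of the input consists of a fixed short pulse of area $k_0$, a rest of length at least $T/2$, the launch for $\zeta$, and free motion for time $T_2$. By (A3), the first pulse carries a small closed ball $K$ about $x_0$ into a compact subset of the basin of $e$, for all $p\in I$. The rest brings this set to within $Ce^{-cT}$ of $e$, with derivative $O(e^{-cT})$. The launch has bounded derivative, because $\int|v|$ is small.

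For small $\kappa$, (16) now gives $H=\zeta(p)(1+o(1))$ after the launch, uniformly on $K\times I$. By (14), $x(T)=X(s_M)+o(1)\in K$. The free motion stays in a fixed compact set, so its derivative is at most $e^{C\tau}$. For small $\kappa$, the time-$T$ map is therefore a contraction of $K$.

Its periodic solution is uniformly close to the loop above, up to reparametrization, so it has exactly $M$ cycles. The power is $O(\tau^{\gamma+8\epsilon-1})$, and it remains to take $8\epsilon<\nu$. $\square$

The substitution $s=pt$ turns (13) into $x'=f(x)+b\,u(s/p)/p$. Theorem 3 is thus also a statement about a single oscillator. The $1{:}M$ Arnold tongue of one waveform contains all the target frequencies $\Omega/p$, $p\in I$, at arbitrarily small RMS amplitudes.

## 7. Discussion

Small power and small amplitude are different constraints. Theorem 1 shows that, at small detuning, the formula of [5] holds for inputs of any amplitude provided the state avoids the boundary of the basin. Small power does not enforce this proviso. The long period of a $1{:}M$ input spreads the cost of a few strong pulses over many cycles.

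The resulting motion differs from ordinary phase locking. In Theorem 2, cycles are counted by the asymptotic phase, and the amplitude is very small for a fraction of about $\alpha$ of each period. In Theorem 3, the $M$ cycles form a burst between quiet intervals. The constructions tolerate only exponentially small errors in the waveform or in the other model parameters. They show that no positive lower bound on power follows from the deterministic equations, and they are not proposed as protocols for noisy systems.

We do not know whether Theorem 2 holds for $\beta=0$, or whether its logarithmic factor is needed. Monostable oscillators without rotational symmetry remain open. These include the Hodgkin–Huxley model at the parameters used in [5].

## Conclusions

At small detuning, the phase model gives the correct minimum power for entraining an ensemble within a compact part of its basin. Without that restriction, the infimum over the ratios $1{:}M$ is zero for the two classes of ensembles studied here. For the Stuart–Landau bands of Theorem 2, the minimum power for global entrainment is $M^{-1+o(1)}$.

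## Appendix A. Norm estimates

**Lemma 1: The norms (8).** *For $k\ge2$ and $h\ge1$ we have $\|\delta\|_h\le Ch\log k$. Moreover, $\max_{n<k}|F_n|\le\|F\|_h$ and $\|F\|_4\le C^k\max_{n<k}|F_n|$.*

**Proof:** The lower bound on $\|F\|_h$ follows from $|t|^n/n!\le e^{|t|}$. For the upper bound, let $F$ be a polynomial of degree less than $k$ with $|F_n|\le1$, and put $q=e^{i\delta}-1$. As a function of $q$, it is bounded by an absolute constant on $|q|\le1/2$. Its coefficients in $q$ are therefore $O(2^n)$. The bound follows because $q^k\equiv0$ and $\|q\|_4\le1+e^4$.

Now let $\ell$ be a linear functional of norm one. Then $G(t)=\ell(e^{i\delta t/h})$ is a polynomial of degree less than $k$, and $|G(t)|\le e^{|t|}$ on $\mathbb R$. Chebyshev's growth bound for polynomials, applied on $[-k,k]$, gives $\log|G(t)|\le k+k\log(2|t|/k)$ for $|t|\ge k$. For complex $|s|\le1$, the Poisson inequality in either half-plane yields
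$$\log|G(s)|\le2|s|+C|s|\int_{2|s|}^k\frac{dt}t+C|s|\int_k^\infty\frac{k+k\log(2t/k)}{t^2}\,dt\le C|s|\log\frac{2k}{|s|}.$$
Thus $|G|\le C$ on $|s|=1/\log(3k)$. Cauchy's estimate gives $|\ell(\delta)|=h|G'(0)|\le Ch\log k$, and the claim follows by duality. $\square$

**Lemma 2: The norm (15).** *There are $C,c_0>0$ such that, for every sufficiently small $\epsilon>0$ and all large $\tau$:*

*(a) $\|p\|_\tau\le C\tau^\gamma$.*

*(b) $\|e^{-\tau p/p_2}\|_\tau\le e^{-c_0\tau}$.*

*(c) Every real $F$ equals $Lv+E$, where $v$ is a real step function of mesh $d=\tau^{-\gamma-8\epsilon}$ supported in $[0,C\tau]$, and*
$$\int|v|+e^\tau\sup_I|E|\le\tau^{3\epsilon}\|F\|_\tau.$$

**Proof:** We argue by duality. For a measure $m$ on $I$, put $G(w)=\int e^{-pw}\,dm(p)$. A functional of norm at most one for (15) is a measure with total variation at most $e^\tau$ and with $|G|\le1$ on $\mathcal C$.

(a) On $|w|\le\tau$ we have $\log|G|\le C\tau$. The part of this disc outside $\mathcal C$ is a sector of opening $2(\pi-\varphi)$. Its arc has harmonic measure at most $C(|w|/\tau)^{\sigma}$ at $w$, where $\sigma=\pi/(2\pi-2\varphi)=1/(1+\gamma)$. Hence $\log|G(w)|\le C\tau(|w|/\tau)^\sigma$, and $|G|\le C$ on $|w|\le\tau^{-\gamma}$. Cauchy's estimate gives $|\int p\,dm|=|G'(0)|\le C\tau^\gamma$.

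(b) We have $|G|\le e^{-\tau}$ on the part of $\partial\mathcal C$ where $\operatorname{Re}w\ge2\tau/p_1$. By scaling, the harmonic measure of this set in $\mathcal C$ at $\tau/p_2$ is a constant $c_0>0$. Thus $|G(\tau/p_2)|\le e^{-c_0\tau}$.

(c) Put $C_1=1/(p_1\min_j\operatorname{Re}\lambda_j)$ and
$$g(t)=\int\chi(pt)\,dm(p)=\sum_jc_jG(\lambda_jt).$$
Let $m$ be real with total variation at most $e^\tau$. Suppose that the average of $g$ over each cell meeting $[0,C_1\tau]$ has modulus at most one. Define $R=\max(1,\sup_{\mathcal C}|G|)$, so that $|\int F\,dm|\le R\|F\|_\tau$. By the Hahn–Banach theorem, it suffices to prove $R\le\tau^{3\epsilon}/2$.

By (a), $|G'|\le C\tau^\gamma R$ on $\mathcal C$. Hence $|g|\le1+C\tau^{-8\epsilon}R$ on $[0,C_1\tau]$. Beyond this interval, $|g(t)|\le Ce^{\tau-t/C_1}$. Therefore
$$\sup_{t>0}t^\epsilon|g(t)|\le C\tau^\epsilon(1+\tau^{-8\epsilon}R). \tag{17}$$

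The Mellin transform of $g$ is that of $G$ multiplied by $D(z)=\sum_jc_j\lambda_j^{-z}$. In the strip $0\le\operatorname{Re}z\le1$, the term $j=1$ dominates as $\operatorname{Im}z\to+\infty$, and the term $j=2$ dominates as $\operatorname{Im}z\to-\infty$. So $D$ has finitely many zeros there, and none on $\operatorname{Re}z=\epsilon$ when $\epsilon$ is small.

For $w=r|\lambda_1|e^{i\theta}$ with $a=\varphi-|\theta|>0$, Mellin inversion gives
$$G(w)=\int_0^\infty g(t)\,(t/r)^\epsilon\,K\big(\log(t/r)\big)\,\frac{dt}t, \tag{18}$$
where
$$K(x)=\frac1{2\pi}\int k(y)e^{ixy}\,dy,\qquad k(y)=\frac{(|\lambda_1|e^{i\theta})^{-\epsilon-iy}}{D(\epsilon+iy)}.$$
For $y\ge0$, the function $k$ is a unimodular constant times $e^{-(\varphi-\theta)y}\lambda_1^{-z}/D(z)$, with $z=\epsilon+iy$. The quotient $\lambda_1^{-z}/D(z)$ is bounded, and its derivatives decay exponentially. The case $y\le0$ is symmetric. Hence $\int|k|\le C/a$ and $\int(|k'|+|k''|)\le C$. It follows that $|K(x)|\le C\min(a^{-1},|x|^{-1},x^{-2})$, and so $\int|K|\le C\log(4/a)$.

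Let $w\in\mathcal C$. If $\operatorname{Re}w\ge\tau/p_1$, then $|G(w)|\le1$. Otherwise the point $w+1/\tau$ has modulus at least $1/\tau$ and has $a\ge c\tau^{-2}$. Apply (17) and (18) at that point, and use the bound on $G'$ to return to $w$. This gives
$$R\le C\tau^{2\epsilon}\log\tau\,(1+\tau^{-8\epsilon}R)+C\tau^{\gamma-1}R.$$
Since $\gamma<1$, we obtain $R\le\tau^{3\epsilon}/2$ for large $\tau$. $\square$
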